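# Compositional Inference on Structured Circuits without Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

The compositional atlas of Wang, Mauá, Van den Broeck and Choi shows that marginal MAP, probabilistic answer set inference and causal adjustment are tractable on circuits with suitable marginal determinism properties. We prove that, for structured decomposable circuits with rational parameters, these properties can be replaced by rank conditions on the function computed. The main quantity is *power width*, the largest rank of an elementwise power across a cut of the vtree. As a consequence, every case study of the atlas is solvable exactly in deterministic polynomial time whenever a small equivalent circuit with the required properties *exists* on the same vtree. That circuit is neither given nor found. Our conditions also hold for functions whose deterministic circuits are all superpolynomially large, and for backdoor adjustment the gap is exponential. For elementwise mappings we prove matching converses. If an error of $2^{-m}$ is allowed, bounded ambiguity can replace determinism and analyticity can replace multiplicativity, at a cost polynomial in $m$. Without a common vtree, the existence of a deterministic circuit does not suffice unless NP = RP.

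## 1 Introduction

Probabilistic and logical circuits are useful because structural properties make inference on them efficient. Smoothness and decomposability allow summation, and a shared vtree allows multiplication. Many queries also divide or maximize. These operations are hard on general circuits [2, 4], and the usual remedy is determinism: the children of a sum node must have disjoint supports.

Wang et al. [1], extending [2, 3], organize such results into a calculus of aggregations, products and elementwise mappings. Their Theorems 4 and 5 give sufficient conditions for applying and composing the operators. Their Theorem 6 derives conditions for eight inference problems, each of which requires marginal determinism of the input circuit. To our knowledge, these remain the weakest general conditions known for solving these problems exactly. The authors note that the conditions may not be necessary, and they ask whether the compositional approach extends to approximation.

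Determinism is a property of a representation, whereas the answer to a query depends only on the function represented. A circuit with overlapping supports may compute the same distribution as a small deterministic circuit, yet the algorithms of [1] cannot use it. Determinism is also fragile. Mixing a product distribution with the uniform distribution can force every deterministic circuit to be exponentially large (Theorem 9).

We give conditions that depend only on the function and the vtree. Our contributions are the following.

- **Operators (Section 3.2).** Quotients are computable in time polynomial in the input and the smallest possible output. Powers and maxima are computable in time polynomial in the power width. The two mapping conditions of [1] that use determinism are replaced by conditions that are necessary and sufficient on a vtree.
- **Composition (Sections 3.3 and 4).** These results compose. On structured circuits, they give exact polynomial-time algorithms for all eight problems under weaker hypotheses than those of [1]. We prove a superpolynomial separation for marginal MAP and an exponential one for backdoor adjustment.
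- **High precision (Theorem 4).** Reciprocals, logarithms and other analytic mappings of a circuit of bounded ambiguity are computable to error $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$.

The improvement is in the hypotheses. Our running times are polynomials of higher degree than those of [1]. We treat numerical functions rather than arbitrary semirings, and we need a common vtree. Theorem 8 shows that neither restriction can simply be dropped.

## 2 Preliminaries

**Notation.** Let $\mathbf V$ be a set of $n\ge2$ Boolean variables. A function of some of these variables is also viewed as a function on $\{0,1\}^{\mathbf V}$. We write $\sum_{\mathbf W}f$ and $\max_{\mathbf W}f$ for aggregation over the assignments of $\mathbf W$. Products and powers are elementwise, with $0^\beta=0$ for every real $\beta$. Thus $f^{-1}$ is the reciprocal used in [1], and $f^0$ is the support indicator. "Within $\delta$" refers to the maximum norm. Running times count bit operations.

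**Circuits.** A circuit consists of univariate input tables, binary products and weighted sums. Its parameters are nonnegative rationals, unless we call it *signed*. We write $p_C$ for its function and $|C|$ for its bit length. All circuits are *smooth* (children of a sum have equal scopes) and *decomposable* (children of a product have disjoint scopes).

A circuit is *$\mathbf X$-deterministic* if, at each sum whose scope meets $\mathbf X$, the supports of the weighted children have disjoint projections onto $\mathbf X$. It is *deterministic* if it is $\mathbf V$-deterministic.

A *vtree* $T$ is a full binary tree with leaf set $\mathbf V$. Let $\mathbf V_t$ be the set of variables below a node $t$. In a *$T$-circuit*, every scope is some $\mathbf V_t$ and every product splits its scope as $T$ does. These are the smooth structured decomposable circuits. We fix $T$ throughout.

**Networks.** A *network* is a signed $T$-circuit in layered form, also known as a tree tensor network. It has a list of functions at each node of $T$, and a single function at the root. At a leaf these functions are tables. At a node with children $l,r$, each is a linear combination of products of a function at $l$ and a function at $r$. Any signed $T$-circuit can be put in this form in polynomial time. When $f$ is given by a network, $|f|$ denotes the bit length of that network.

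**Definition 1 (Width).** Let $f_t$ be the matrix of values of $f$, with rows indexed by assignments of $\mathbf V_t$ and columns by assignments of the other variables. The *width* of $f$ is $\operatorname{wd}(f)=\max(1,\max_t\operatorname{rank}f_t)$.

We use the following standard facts; see [8, 18].

- **(F1)** A signed $T$-circuit with $s$ nodes computes a function of width at most $s$. A function of width $w$ has a network, with real parameters, having at most $w$ functions per node.
- **(F2)** Width is subadditive and submultiplicative, and $\sum_{\mathbf W}$ does not increase it. The condition $\operatorname{wd}\le w$ is the vanishing of certain minors, so it is preserved under limits.
- **(F3)** Sums, products, conditionings, aggregations $\sum_{\mathbf W}$ and inner products of networks are computable in polynomial time. The values of a network have polynomial bit length, and the product of the denominators of its parameters is a common denominator for them.
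- **(F4)** Given a network $h$, one can find $\mathbf v$ with $h(\mathbf v)^2\ge2^{-n}\sum_{\mathbf V}h^2$ in polynomial time. Fix the variables in turn, keeping at least half of the sum each time.

## 3 Compositional Inference: A Semantic Approach

We first define the quantities that replace determinism, then treat individual operators, and finally compose them. Proofs are in Appendix A.

### 3.1 Power Width

**Definition 2 (Power Width).** For $f\ge0$ and $\mathbf W\subseteq\mathbf V$, let
$$\operatorname{pw}(f)=\max_{j=1,2,\dots}\operatorname{wd}(f^j),\qquad 
\operatorname{pw}(f;\mathbf W)=\max\Big\{\operatorname{pw}(f),\ \max_{j=1,2,\dots}\operatorname{pw}\big(\textstyle\sum_{\mathbf W}f^j\big)\Big\}.$$
Let $\operatorname{pw}_k(f)$ be the least $w$ for which there are real functions $a_1,\dots,a_k\ge0$ with $f=\sum_i a_i$ and $\operatorname{wd}(\sum_i a_i^j)\le w$ for all integers $j\ge1$. Let $\nu(f)$ be the number of distinct values of $f$.

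Note that $\operatorname{pw}_1=\operatorname{pw}$, and that $\operatorname{pw}(f;\mathbf W)=\operatorname{pw}(f)$ if $f$ depends only on $\mathbf W$.

To relate these quantities to circuits, let $C_{\mathbf X}$ be obtained from $C$ by replacing each node whose scope misses $\mathbf X$ by its total mass. This circuit computes $\sum_{\mathbf V\setminus\mathbf X}p_C$. A *parse tree* starts at the root and takes one child of each sum and both children of each product. Its value is the product of the weights, constants and table entries that it meets.

**Definition 3 (Marginal Ambiguity).** A circuit $C$ is *$(\mathbf X,k)$-ambiguous* if, at every assignment, at most $k$ parse trees of $C_{\mathbf X}$ are nonzero.

An $\mathbf X$-deterministic circuit is $(\mathbf X,1)$-ambiguous, and a mixture of $k$ such circuits is $(\mathbf X,k)$-ambiguous.

**Proposition 1 (Properties of Power Width).**

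1. If $a_1,\dots,a_k$ witness $\operatorname{pw}_k(f)\le w$, then $\operatorname{wd}(\sum_i a_i^\beta)\le w$ for every real $\beta$. In particular, $\operatorname{pw}(f^\beta)\le\operatorname{pw}(f)$.
2. $\operatorname{pw}(fg)\le\operatorname{pw}(f)\operatorname{pw}(g)$.
3. If a $T$-circuit $C$ with $s$ nodes is $(\mathbf X,k)$-ambiguous, then $\operatorname{pw}_k(\sum_{\mathbf V\setminus\mathbf X}p_C)\le s$.

### 3.2 Tractability Conditions for Basic Operators

In Theorems 1–4, inputs and outputs are networks and the algorithms are deterministic. No width bound is supplied to them. Widths affect only the running time.

**Theorem 1 (Tractable Quotient).** The reciprocal $f^{-1}$ is computable in time $\operatorname{poly}(|f|,\operatorname{wd}(f^{-1}))$. If $g$ has no zeros, then $f/g$ is computable in time $\operatorname{poly}(|f|,|g|,\operatorname{wd}(f/g))$.

By (F1), these operations are therefore tractable exactly when the result has a small signed $T$-circuit.

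Theorem 4 of [1] permits two kinds of mappings on deterministic circuits. Multiplicative mappings, such as powers, are always permitted. General mappings require the condition (Prod 0/1), under which every value of the circuit is $0$, $1$ or a value of an input node. These hypotheses bound $\operatorname{pw}$, and $\operatorname{pw}$ together with $\nu$, respectively. The bounds alone are enough.

**Theorem 2 (Tractable Mapping).** Let $f\ge0$.

1. For an integer $\beta$, the power $f^\beta$ is computable in time $\operatorname{poly}(|f|,|\beta|,\operatorname{pw}(f))$.
2. For any fixed polynomial-time $\tau:\mathbb Q_{\ge0}\to\mathbb Q$, the function $\tau\circ f$ is computable in time $\operatorname{poly}(|f|,\operatorname{pw}(f),\nu(f))$.
3. Conversely, if every positive integer power of $f$ has a signed $T$-circuit with at most $s$ nodes, then $\operatorname{pw}(f)\le s$. If this holds for $\tau\circ f$ for every $\tau:\mathbb Q_{\ge0}\to\mathbb Q_{\ge0}$ with $\tau(0)=0$, then also $\nu(f)\le3ns^3+1$.

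In [1], a maximum is found by reading the circuit over the $(\max,\cdot)$ semiring. This gives wrong answers when supports overlap or weights are negative, so a different algorithm is needed.

**Theorem 3 (Tractable Maximization).** Let $f\ge0$. The function $\max_{\mathbf W}f$ and the indicator $[f=\max_{\mathbf W}f>0]$ are computable exactly in time $\operatorname{poly}(|f|,\operatorname{pw}(f;\mathbf W))$.

*Proof sketch.* Repeated squaring and normalization converge to the uniform distribution on the maximizers. The iterates have small width, but their values have exponential bit length. We follow them with polynomially many bits of precision and then reconstruct the limit exactly. The main step is to show that the functions arising inside each normalization are exponentially close to functions of small width. The full proof is in Appendix A.5.

The same step handles mappings that are not multiplicative.

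**Definition 4 (Analytic Mapping).** A mapping $\tau:\mathbb R_{\ge0}\to\mathbb R$ with $\tau(0)=0$ is *analytic* if two conditions hold.

- For some constants $\theta,c>0$, its restriction to $(0,\infty)$ extends holomorphically to $|\arg z|<\theta$, with $|\tau(z)|\le c(|z|^c+|z|^{-c})$.
- For rational $a>0$, the value $\tau(a)$ is computable to error $2^{-m}$ in time polynomial in $m$ and the length of $a$.

Examples are rational powers, $\ln a$, $a\ln a$ and $a/(1+a)$. Continuity at $0$ is not required.

**Theorem 4 (Analytic Mapping).** Fix $k$ and an analytic $\tau$. Given $B$ and $m$, let $f$ take values in $\{0\}\cup[2^{-B},2^B]$. There is $M=\operatorname{poly}(n,B,m)$ such that, from any network $\tilde f$ within $2^{-M}$ of $f$, one can compute a network within $2^{-m}$ of $\tau\circ f$ in time $\operatorname{poly}(|\tilde f|,B,m,\operatorname{pw}_k(f))$.

### 3.3 Tractable Composition of Operators

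A *query* is a sequence of operators from Table 1, each applied to inputs or to earlier results. All functions are stored numerically, so identity mappings between the probability and $(\max,\cdot)$ semirings cost nothing.

**Table 1.** The parameter that controls each operator.

| Operator | Parameter | Output |
|---|---|---|
| $\sum_{\mathbf W}f$, $fg$, $f+g$ | none | exact |
| $f^{-1}$, $f^0=f\cdot f^{-1}$ | $\operatorname{wd}(f^{-1})$ | exact |
| $f/g$, where $g$ has no zeros | $\operatorname{wd}(f/g)$ | exact |
| Integer power of $f\ge0$ | $\operatorname{pw}(f)$ | exact |
| Polynomial-time mapping of $f\ge0$ | $\operatorname{pw}(f)$ and $\nu(f)$ | exact |
| $\max_{\mathbf W}f$ and its indicator, $f\ge0$ | $\operatorname{pw}(f;\mathbf W)$ | exact |
| Analytic mapping of $f\ge0$ | $\operatorname{pw}_k(f)$, $k$ fixed | error $2^{-m}$ |

**Theorem 5 (Composability).** Let $Q$ be a query whose inputs are $T$-circuits of total length $S$. Let $w$ bound the parameters of all operators in $Q$. A network for the value of $Q$ is computable deterministically as follows.

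1. If $Q$ is fixed and uses the exact rows of Table 1, the time is $\operatorname{poly}(S,w)$.
2. Suppose such a $Q$ is part of the input, with mappings from a fixed finite list. If all intermediate functions have width at most $w$ and values of at most $B$ bits, the time is $\operatorname{poly}(S,|Q|,w,B)$.
3. Suppose $Q$ is fixed and uses the first and last rows. Given $B$ such that every mapping has an argument with values in $\{0\}\cup[2^{-B},2^B]$, error $2^{-m}$ is attained in time $\operatorname{poly}(S,w,B,m)$.

With randomization, the input circuit need not follow the vtree either. It suffices that its function has small width.

**Proposition 2 (Unstructured Inputs).** Given $T$ and any smooth, decomposable circuit $C$, a network for $p_C$ is computable in randomized time $\operatorname{poly}(|C|,\operatorname{wd}(p_C))$, with failure probability at most $2^{-n}$.

## 4 Case Studies

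Table 2 lists all the problems in Table 2 of [1]. Appendix B gives their formulas and defines $\mu,\mu_q,a,b,A$. The input is a $T$-circuit $C$, and $p=p_C$.

**Table 2.** Earlier conditions on the circuit, and the quantities that replace them. Smoothness and decomposability are assumed throughout. SD means structured decomposability.

| Problem | Conditions in [1] | Our parameters |
|---|---|---|
| PASP (Max-Credal) | $\mathbf X$-Det | $\operatorname{wd}(\mu_q^{-1})$ |
| PASP (MaxEnt) | Det, $\mathbf X$-Det | $\operatorname{wd}(\mu^{-1})$ |
| Marginal MAP | $\mathbf X$-Det (also Det for Boolean input) | $\operatorname{pw}(p(\mathbf X,\mathbf e))$ |
| Same-decision probability | Det, $\mathbf X$-Det, $\mathbf X$-First | $\operatorname{pw}$ and $\nu$ of $a$ and $b$ |
| Backdoor | SD or $\mathbf Z$-Det; $(\mathbf X\cup\mathbf Z)$-Det | $\operatorname{wd}(p(\mathbf X,\mathbf Z)^{-1})$; or $\operatorname{wd}(p(\mathbf Y\mid\mathbf X,\mathbf Z))$ if $p(\mathbf X,\mathbf Z)>0$ |
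| Frontdoor | SD, $\mathbf X$-Det, $(\mathbf X\cup\mathbf Z)$-Det | $\operatorname{wd}(p(\mathbf X)^{-1})$, $\operatorname{wd}(p(\mathbf X,\mathbf Z)^{-1})$ |
| Most frugal explanation | $\mathbf H$-, $\mathbf I$- and $(\mathbf H\cup\mathbf I)$-Det | $\operatorname{pw}(p(\mathbf H,\mathbf I,\mathbf e);\mathbf H)$, $\operatorname{pw}(\sum_{\mathbf I}A)$ |
| Reverse MAP | $\mathbf X$-Det | $\operatorname{wd}(p(\mathbf X,\mathbf e_2)^{-1})$, $\operatorname{pw}(p(\mathbf e_1\mid\mathbf X,\mathbf e_2))$ |

**Theorem 6 (Tractability of Compositional Queries).**

1. Each problem in Table 2 is solvable exactly in deterministic time polynomial in $|C|$ and the parameters in the last column.
2. Suppose some $T$-circuit $C^*$ with $s$ nodes computes $p_C$ and satisfies the middle column. Then these parameters are $O(s^2)$. The problem is therefore solvable in time $\operatorname{poly}(|C|,s)$ without access to $C^*$.
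3. In the PASP, backdoor and frontdoor rows, weaken each marginal determinism of $C^*$ to $k$-ambiguity on the same variable set, for a fixed $k$. Then error $2^{-m}$ is attainable in time $\operatorname{poly}(|C|,s,m)$.

### 4.1 Algebraic Model Counting

The first four rows are second-level algebraic model counting problems. For marginal MAP, already with $\mathbf X=\mathbf V$, part 1 of Theorem 6 covers functions that have no small deterministic circuit of any structure.

**Theorem 7 (Superpolynomial Separation).** For infinitely many $n$, there are a vtree $T$ and a polynomial-size $T$-circuit computing a function $f$ with $\operatorname{pw}(f)\le\operatorname{poly}(n)$ and $\nu(f)\le2$, such that every deterministic circuit for $f$ has size $n^{\Omega(\log n)}$.

Our remaining hypotheses cannot simply be removed.

**Theorem 8 (Hardness).** Unless NP = RP, neither of the following is possible in polynomial time.

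1. Given a circuit $C$ that is promised to have an equivalent deterministic circuit with $O(n)$ nodes, compute $\max_{\mathbf V}p_C$. The same holds for $\sum_{\mathbf V}p_C^{-1}$.
2. Given $\mathbf W$ and a deterministic $T$-circuit for a 0/1 function $f$, with the promise $\operatorname{pw}(\max_{\mathbf W}f)\le2$, compute $\sum_{\mathbf V\setminus\mathbf W}\max_{\mathbf W}f$.

Part 1 shows the need for a common vtree. Part 2 shows that $\operatorname{pw}(f;\mathbf W)$ in Theorem 3 cannot be replaced by the power widths of the input and output. In its proof, $\max_{\mathbf W}f$ is an explicit DNF that has a small deterministic $T$-circuit. So logical equivalence of Boolean circuits cannot replace numerical equivalence in Theorem 6.

### 4.2 Causal Inference

For causal adjustment the gain is exponential.

**Theorem 9 (Exponential Separation).** Let $q_i$ be the $i$-th prime, and let $f(\mathbf v)=1+\prod_iq_i^{v_i}$. On every vtree $T$, the function $f$ has a $(\mathbf V,2)$-ambiguous $T$-circuit with $O(n)$ nodes, and $\operatorname{wd}(f^{-1})\ge2^{n/3}$. Every deterministic circuit for $f$, structured or not, has at least $2^{n/3}$ nodes.

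Let $p(\mathbf X,\mathbf Z)$ be proportional to this function on the variables $\mathbf X\cup\mathbf Z$. Let $p(\mathbf Y\mid\mathbf X,\mathbf Z)$ be any conditional distribution with a small $T$-circuit. Given any small $T$-circuit for the joint distribution, Theorem 6 computes the backdoor adjustment exactly in polynomial time. Both backdoor conditions of [1] require an $(\mathbf X\cup\mathbf Z)$-deterministic circuit. Such a circuit is exponentially large, because summing out $\mathbf Y$ gives a deterministic circuit for $f$, up to scaling.

Theorem 9 also shows that Theorem 4 cannot be made exact, even for $k=2$ and the reciprocal.

## 5 Related Work

The compositional approach was developed in [2, 3, 1]. Choi and Darwiche [4] showed that removing determinism can make circuits exponentially smaller and makes maximization hard. We identify classes on which it can be removed while keeping polynomial time.

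Several of our tools are known. Lemma 1 is the exact learning algorithm for multiplicity automata [6, 7], specialized to one tree, and Proposition 2 follows the approach of Klivans and Shpilka [20]. Lemma 2 is a bit-model version of hierarchical SVD truncation [8], with column selection in the style of [14]. We prove both lemmas because we need control of bit lengths. Theorem 7 is derived from a lower bound of Arenas et al. [5]. The two-circuit construction in Theorem 8 also appears in [5, Section 4], and Theorem 9 uses the rectangle method [17].

Iterations with rank truncation are well known in numerical tensor computation. They have been used for maxima, reciprocals and level sets [10] and for divergences [11]. Grasedyck, Juschka and Löbbert [9] use repeated squaring to find maxima, and prove a convergence rate in the absence of truncation. The general theory of truncated iterations [13] assumes a suitable starting point. Low-rank approximations of reciprocals are known for special tensors [12], in particular through exponential sums [19]. Our contribution is a condition, implied by determinism, that controls all intermediate ranks. It yields global polynomial bit complexity and exact answers, including for partial maxima inside larger queries.

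## 6 Conclusion

On a common vtree, the determinism assumptions in the case studies of the compositional atlas can be replaced by rank conditions on the function. These conditions are unchanged when the circuit is rewritten, and they cover more functions. We leave open whether power width can be exponentially smaller than deterministic circuit size, and whether exact maximization takes polynomial time when $\operatorname{pw}_2$ is polynomial.

## Appendix A. Algorithms and Proofs

### A.1 Power Width

*Proof of Proposition 1.* (1) Fix a minor of order $w+1$ of $(\sum_i a_i^\beta)_t$. As a function of $\beta$, it is a finite sum $\sum_g c_g g^\beta$ over distinct positive reals $g$. It vanishes at every positive integer, so all $c_g$ vanish by the Vandermonde determinant. Hence the minor vanishes for every real $\beta$.

(2) Apply (F2) to $f^jg^j$.

(3) At each assignment, let $a_1,\dots,a_k$ list the values of the nonzero parse trees of $C_{\mathbf X}$, padded with zeros. Raising every weight, constant and table entry of $C_{\mathbf X}$ to the power $j$ gives a circuit for $\sum_i a_i^j$.

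If $\mathbf V_t$ misses $\mathbf X$, this function has rank at most one at $t$. Otherwise, every parse tree passes through a node whose scope in $C$ is $\mathbf V_t$. The function is then a linear combination of these nodes, with coefficients depending only on variables outside $\mathbf V_t$. Its rank is thus at most $s$. The same argument applies if some nodes of $C$ have already been replaced by constants. ∎

### A.2 Exact Quotients and Mappings

**Lemma 1 (Reconstruction).** Let $g$ have rational values of at most $B$ bits. Suppose one oracle evaluates $g$. Suppose another, given a network $h$, either confirms $h=g$ or returns an assignment where they differ. Then a network for $g$ is computable with $\operatorname{poly}(n,B,\operatorname{wd}(g))$ time and oracle calls.

*Proof.* At each non-root node $t$, maintain sets $I_t$ of rows and $J_t$ of columns such that $g_t[I_t,J_t]$ is square and invertible. Initially they are empty. For a row $x$, define the row vector
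$$c_t(x)=g_t[x,J_t]\;g_t[I_t,J_t]^{-1}.$$
Call $(t,x,y)$ a *defect* if $g(x,y)\ne\sum_{a\in I_t}c_t(x)_a\,g(a,y)$. The difference is a Schur complement, so adding $x$ to $I_t$ and $y$ to $J_t$ preserves invertibility. This can happen at most $2n\operatorname{wd}(g)$ times in total.

Define a network by $h_t=c_t$ at the leaves, and by
$$h_t(x_l,x_r)=\sum_{a\in I_l,\;b\in I_r}h_l(x_l)_a\,h_r(x_r)_b\;c_t(a,b)$$
at a node with children $l,r$. At the root, use $g(a,b)$ in place of $c_t(a,b)$. By Cramer's rule, this network has polynomial bit length. It remains to turn a counterexample into a defect.

Call $(t,x,y)$ *wrong* if $g(x,y)\neq\sum_a h_t(x)_a\,g(a,y)$. At the root, $y$ is empty and wrong means $g(x)\ne h(x)$. A wrong triple at a leaf is a defect.

Let $(t,x,y)$ be wrong at an internal node. Test the triple $(l,x_l,(x_r,y))$ and the triples $(r,x_r,(a,y))$ for $a\in I_l$. If one is wrong, descend to it. Otherwise
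$$g(x,y)=\sum_{a,b}h_l(x_l)_a\,h_r(x_r)_b\;g(a,b,y).$$
At the root this contradicts wrongness. Elsewhere, some $(t,(a,b),y)$ must be a defect, since otherwise substitution shows that $(t,x,y)$ is not wrong. ∎

If $g$ is already given by a network, (F3) and (F4) implement both oracles. So any network for $g$ can be *compressed* in polynomial time to length $\operatorname{poly}(n,B,\operatorname{wd}(g))$.

*Proof of Theorem 1.* Evaluation of the target is immediate. At each assignment, $h=f^{-1}$ holds if and only if both $hf^2=f$ and $h^2f=h$ hold. Likewise, $h=f/g$ holds if and only if $hg=f$. By (F3) and (F4), we can test these identities and find an assignment violating them. Apply Lemma 1. ∎

*Proof of Theorem 2.* (1) Start from $f$, or from $f^{-1}$ as computed by Theorem 1, and alternate multiplication with compression. For $\beta=0$, use $f\cdot f^{-1}$. Proposition 1 bounds all widths by $\operatorname{pw}(f)$.

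(2) Compute $1,f,f^2,\dots$ until their Gram matrix becomes singular. This first happens at degree $\nu(f)$, and the monic linear dependence is $\prod_u(z-u)$, where $u$ ranges over the values of $f$. Its rational roots can be found in polynomial time. Interpolate $\tau$ at these roots and take the corresponding linear combination of the computed networks.

(3) The first assertion is (F1). For the second, the functions $\tau\circ f$ are the nonnegative rational combinations of the indicators of the nonzero level sets of $f$. They are Zariski dense in a real vector space of dimension at least $\nu(f)-1$. By (F2), every function in that space has width at most $s$. By (F1), the space lies in the image of a polynomial map with at most $2ns+(n-1)s^3\le3ns^3$ real parameters. Its dimension is therefore at most $3ns^3$. ∎

*Proof of Proposition 2.* Smoothness and decomposability let us evaluate the multilinear extension of $p_C-h$ at any rational point. The Schwartz–Zippel test therefore decides whether $p_C-h$, or a conditioning of it, is zero. Fixing variables in turn finds a counterexample when one exists. Apply Lemma 1. There are $2^{O(n)}$ tests at most, so polynomially many random bits per test give the stated failure probability. ∎

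### A.3 Computation with Bounded Precision

**Lemma 2 (Rounding).** Given a network $g$ with $|g(\mathbf v)|\le2^K$ for all $\mathbf v$, and a rational $\delta\in(0,1]$, one can compute in polynomial time a network $g'$ such that:

- $g'$ is within $2^{3n+3}\delta$ of $g$;
- its parameters have $O(n^2+K+\log(1/\delta))$ bits;
- it has at most $r$ functions per node whenever $g$ is within $\delta$ of a real function of width at most $r$.

*Proof.* Vector norms in this proof are Euclidean.

*Choosing subspaces.* Fix a non-root node $t$. The network gives a factorization of $g_t$ in which inner products among the factors are computable. Rational Gram–Schmidt orthogonalization and scaling by powers of two give
$$g_t=\sum_{i=1}^R a_iv_i^{\mathsf T},$$
where the $v_i$ are orthogonal with norms in $[1,2]$, and $R\le\min(2^n,|g|)$. The matrix $A=(a_1,\dots,a_R)$ equals $g_t$ times a matrix of operator norm at most one. Under the hypothesis on $r$, its singular values therefore satisfy $\sigma_{r+1}(A)\le2^{n/2}\delta$.

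Put $\lambda=4^{n+1}\delta^2$. Start with an empty set $S$ of columns of $A$, and apply the following moves while possible.

- Add a column whose squared distance from the span of $S$ exceeds $2\lambda$.
- Remove a column whose squared distance from the span of the other columns of $S$ is less than $\lambda/2$.

Each move at least doubles $\det\operatorname{Gram}(S)/\lambda^{|S|}$. This quantity starts at $1$ and is at most $\max(1,\|A\|^2/\lambda)^R$. So there are polynomially many moves.

At termination, the diagonal entries of $\operatorname{Gram}(S)^{-1}$ are at most $2/\lambda$, since they are the reciprocals of the squared distances in the second move. If $S$ is nonempty, taking the trace gives
$$\sigma_{|S|}(A)^2\ge\lambda/2^{n+1}>2^n\delta^2.$$
Hence $|S|\le r$. Let $P_t$ be the orthogonal projection onto the span of $S$, acting on the variables $\mathbf V_t$. Since no column can be added,
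$$\|g-P_tg\|^2\le4\cdot2\lambda R\le2^{3n+5}\delta^2.$$
All these subspaces are computed from the original network, so bit lengths do not compound from node to node.

*Assembling the network.* Choose a rational orthogonal basis $(e_{t,i})_i$ of each subspace, with norms in $[1,2]$. At the root take the single function $g$. Use these bases as the tables at the leaves. At a node $t$ with children $l,r$, use the coefficients
$$\frac{\langle e_{t,i},\,e_{l,a}\otimes e_{r,b}\rangle}{\|e_{l,a}\|^2\,\|e_{r,b}\|^2}.$$
By induction on the tree, this network computes the result of applying all the $P_t$ to $g$, parents before children. Projections are contractions, so telescoping bounds the error by $\sum_t\|g-P_tg\|\le2n\,2^{(3n+5)/2}\delta$.

The parameters are bounded by $2$ away from the root and by $2^{K+n/2}$ at the root. Each value of the network is a sum of at most $2^{2n^2}$ products of $2n-1$ parameters. Rounding the parameters to the stated number of bits therefore adds an error of at most $\delta$. ∎

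A *program* is a sequence of instructions. Each loads a given network (possibly a constant), adds or multiplies two earlier results, or applies some $\sum_{\mathbf W}$ to an earlier result.

**Lemma 3 (Tracking).** Suppose we are given a program of length $L$, an integer $K\ge1$, and $\delta=2^{-M}$. Put $\Lambda=2^{4n+K+7}$ and assume $\Lambda^L\delta\le1$. Suppose there are real functions $g_1,\dots,g_L$, bounded in absolute value by $2^K$, such that:

- $g_i$ is within $\delta$ of the result of instruction $i$ applied to the earlier $g_j$;
- $g_i$ is within $\delta$ of a function of width at most $r$.

Then a network within $\Lambda^L\delta$ of $g_L$ is computable in time polynomial in $n,K,M,r$ and the bit length of the program. The value of $r$ need not be known.

*Proof.* Put $\delta_i=\Lambda^i\delta$. Assume that the networks computed before step $i$ have error at most $\delta_{i-1}\le1$. Execute instruction $i$ on them exactly. Any instruction amplifies this error by at most $2^{n+K+2}$. So the result is within $\eta=2^{n+K+3}\delta_{i-1}$ both of $g_i$ and of a function of width at most $r$. It is bounded by $2^{K+1}$.

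Apply Lemma 2 with tolerance $\eta$. The new error is at most $(1+2^{3n+3})\eta\le\delta_i$. The new network has at most $r$ functions per node and parameters of $O(n^2+K+M)$ bits, independently of $i$. ∎

### A.4 Width of Intermediate Functions

For an integer $K\ge2$, define
$$\Omega_K=\{z\in\mathbb C:|z|\le2^{-K}\}\ \cup\ \{z\in\mathbb C:|z|\le\tfrac12,\ |\arg z|\le\tfrac\pi4\}.$$
Call a real polynomial *$K$-bounded* if its modulus on $\Omega_K$ is at most $2^K$. This property persists when $K$ increases. The bound in the next lemma does not depend on the degree, which will be exponential in our applications.

**Lemma 4 (Approximate Width).** Fix $k$. Let $0\le f\le1/(4k)$ and $\operatorname{pw}_k(f)\le w$. If $\varphi$ is $K$-bounded, then $\varphi\circ f$ is within $2^{-M}$ of a function of width $O_k\big((K(K+M)w)^k\big)$.

*Proof.* Let $a_1,\dots,a_k$ witness the bound on $\operatorname{pw}_k(f)$, and put $y_i=(4ka_i)^{1/K}\in[0,1]$. Then $\varphi\circ f=\Phi(y_1,\dots,y_k)$, where
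$$\Phi(y)=\varphi\Big(\frac1{4k}\sum_i y_i^K\Big).$$

*A complex bound.* Put $\rho=1/(8K)$, and let each $y_i$ be a complex number within $\rho$ of $[0,1]$. We claim that $z=\sum_i y_i^K/(4k)$ lies in $\Omega_K$. First, $|z|\le e^{1/8}/4<1/2$.

Write $z=z_1+z_2$, where $z_1$ collects the terms with $|y_i|>1/2$. For those terms $|\arg y_i|\le\pi\rho$, so $z_1$ lies in the convex cone $|\arg|\le\pi/8$. The other terms give $|z_2|\le2^{-K}/4$. If $|z|>2^{-K}$, then $|z_2|<|z|/4$, and so
$$|\arg z|\le\pi/8+\arcsin(1/4)<\pi/4.$$
This proves the claim. Hence $|\Phi|\le2^K$ at all such points.

*Polynomial approximation.* The Bernstein ellipse of $[0,1]$ with parameter $1+\rho$ lies within $\rho$ of that interval. By Cauchy's estimate in each variable, the coefficient of index $(j_1,\dots,j_k)$ in the Chebyshev expansion of $\Phi$ has modulus at most
$$2^{k+K}(1+\rho)^{-(j_1+\dots+j_k)}.$$
Truncating at degree $d=O_k(K(K+M))$ in each variable gives error at most $2^{-M}$ on $[0,1]^k$. Since $\Phi$ is symmetric, so is the truncation.

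*Width.* The truncation is a linear combination of at most $(d+1)^k$ sums $\sum_{\pi\in S_k}\prod_i y_{\pi(i)}^{j_i}$. Here a zero exponent denotes the constant $1$. By inclusion–exclusion over set partitions of $\{1,\dots,k\}$, each such sum is a linear combination of at most $k^k$ products of at most $k$ power sums. A power sum of degree zero is constant. For $j\ge1$,
$$\sum_i y_i^j=(4k)^{j/K}\sum_i a_i^{j/K}$$
has width at most $w$ by Proposition 1. By (F2), the total width is at most $(d+1)^kk^kw^k$. ∎

We will use the usual product form of Newton's iteration for the reciprocal:
$$\psi_J(z)=\prod_{i=0}^{J-1}\big(1+(1-z)^{2^i}\big)=\sum_{i=0}^{2^J-1}(1-z)^i,\qquad z\,\psi_J(z)=1-(1-z)^{2^J}.\tag{1}$$
Repeated squaring computes it with $O(J)$ instructions. On $\Omega_{J+2}$ we have $|1-z|\le1+2^{-J-2}$. The powers and partial products in this program are therefore $(J+2)$-bounded.

### A.5 Tractable Maximization

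*Proof of Theorem 3.* Let $w=\operatorname{pw}(f;\mathbf W)$. By (F3), the numerators and denominators of the values of $f$ are at most $2^B$ for a known $B=\operatorname{poly}(|f|)$. Define
$$S_j=\sum_{\mathbf W}f^{2^j},\qquad F_j=f^{2^j}S_j^{-1},\qquad N_j=\sum_{\mathbf W}F_j^2=S_{j+1}S_j^{-2}.$$
Then $F_{j+1}=F_j^2N_j^{-1}$. By Proposition 1, both $F_j$ and $N_j$ have power width at most $w^2$. For each assignment outside $\mathbf W$, the function $F_j$ is either zero or a probability distribution over $\mathbf W$. Hence $N_j$ takes values in $\{0\}\cup[2^{-n},1]$.

*The limit.* For each assignment outside $\mathbf W$, let $F_\infty$ be uniform on the maximizers of $f$, or zero if the maximum is zero. Values $u<v$ of $f$ satisfy $u/v\le1-2^{-2B}$. Thus $F_j$ is within $2^n\exp(-2^{j-2B})$ of $F_\infty$. Given $m$, this is at most $2^{-m-1}$ for
$$j^*=2B+\lceil\log_2(n+m+1)\rceil.$$
By (F2), $\operatorname{pw}(F_\infty)\le w^2$.

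*Approximating the limit.* Compute $F_0$ exactly by Theorem 1. For a precision $M$ to be chosen, put $J=n+2+\lceil\log_2M\rceil$. Consider the program that loads $F_0$ and repeats $j^*$ times the update
$$F\ \longmapsto\ F^2\cdot\tfrac14\psi_J\Big(\tfrac14\sum_{\mathbf W}F^2\Big).$$
By (1), this update sends $F_j$ to $F_{j+1}\big(1-(1-N_j/4)^{2^J}\big)$, which is within $2^{-M}$ of $F_{j+1}$.

To apply Lemma 3, assign to the last instruction of round $j$ the function $F_{j+1}$. Assign to the other instructions of that round their exact results on $F_j$. Each assigned function is a power of some $F_j$, or a $(J+2)$-bounded polynomial in $N_j/4$. By Lemma 4 with $k=1$, each is within $2^{-M}$ of a function of width $\operatorname{poly}(J,M,w)$.

The program has length $O(j^*J)$, and we may take $K=J+2$. The error in Lemma 3 is then $2^{O(j^*J^2)-M}$. Since $J$ grows only logarithmically in $M$, some $M=\operatorname{poly}(n,B,m)$ makes this at most $2^{-m-1}$. So $F_\infty$ can be approximated within $2^{-m}$ in time $\operatorname{poly}(|f|,w,m)$.

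*Exact recovery.* We implement the two oracles of Lemma 1 for $F_\infty$. Its values are $0$ or $1/i$ with $1\le i\le2^n$, so precision $m=2n+2$ determines each value.

Given a network $h$ whose values have common denominator $q$, put $\gamma=1/(q2^n)$. Wherever $h$ and $F_\infty$ differ, they differ by at least $\gamma$. Compute $\tilde F$ within $\gamma2^{-n-2}$ of $F_\infty$, and apply (F4) to $h-\tilde F$ to obtain $\mathbf v$. If $h\neq F_\infty$, then $\sum_{\mathbf V}(h-\tilde F)^2\ge\gamma^2/4$. In that case
$$|h(\mathbf v)-\tilde F(\mathbf v)|\ge\gamma2^{-n/2-1}>\gamma2^{-n-2},$$
so $h(\mathbf v)\neq F_\infty(\mathbf v)$. Comparing the two exact values at $\mathbf v$ therefore implements the second oracle.

Lemma 1 now gives an exact network for $F_\infty$. Finally,
$$\max_{\mathbf W}f=\sum_{\mathbf W}fF_\infty,\qquad [f=\max_{\mathbf W}f>0]=F_\infty^0,$$
and the last function is computable by Theorem 2. ∎

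### A.6 Analytic Mappings

*Proof of Theorem 4.* Assume $B\ge1$ and put $D=4k2^B$. We construct a univariate program of bit length $\operatorname{poly}(B,m)$ with two properties:

- its output is within $2^{-m-1}$ of $\tau(Dz)$ for $z\in\{0\}\cup[2^{-B}/D,\,1/(4k)]$;
- all its intermediate polynomials are $K$-bounded, for some $K=\operatorname{poly}(B,m)$.

The theorem then follows by running this program on $\tilde f/D$. In Lemma 3, take the $g_i$ to be the exact intermediate results on $f/D$. Lemma 4 supplies the width hypothesis, and it suffices to take $M=m+1+L(4n+K+7)$, where $L$ is the number of instructions.

*A polynomial in the logarithm.* Let $B'=\lceil\ln(2^BD)\rceil$. The function $u\mapsto\tau(De^u)$ is holomorphic and bounded by $2^{O(B)}$ within distance $\theta/2$ of $[-B',0]$.

If a function is analytic and bounded by $H$ in a Bernstein ellipse with parameter $R$, then its Chebyshev interpolant of degree $d$ has error at most $4HR^{-d}/(R-1)$ [15, Theorem 8.2]. Take $R=1+\theta/B'$ and $d=O(B(B+m))$. Computing the interpolant to polynomially many bits gives a rational polynomial $P$ within $2^{-m-2}$ of $\tau(De^u)$ on $[-B',0]$. Its coefficients, and its Lipschitz constant on $[-B'-1,1]$, are $2^{O(d+B)}$.

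*The logarithm.* For an integer $E\ge1$, telescoping gives
$$\ln(z+2^{-E})=\ln(1+z)+\sum_{c}\ln\Big(1-\frac{c}{2(z+c)}\Big),\qquad c\in\{1,\tfrac12,\dots,2^{1-E}\}.\tag{2}$$
Let $J=2E+3$, let $z\in\Omega_{J+2}$, and put $\zeta=(z+c)/2$. Then $|\arg\zeta|\le\pi/4$ and $7c/16\le|\zeta|\le3/4$. Therefore
$$|1-\zeta|^2\le1-\sqrt2|\zeta|+|\zeta|^2\le1-c/4.$$
By (1), the polynomial $q_c(z)=\frac c4\psi_J(\zeta)$ equals $c/(2(z+c))$ up to relative error $\exp(-2^{E+1})$. Since $|c/(2(z+c))|\le4/7$, we get $|q_c(z)|\le2/3$.

Let $\chi(x)=-\sum_{i=1}^Jx^i/i$, and define
$$\ell(z)=\chi(-z)+\sum_c\chi(q_c(z)).$$
All intermediate results in this computation are $2^{O(E)}$ on $\Omega_{J+2}$, and $|\ell|\le2(E+1)$ there. By (2), $\ell(z)=\ln(z+2^{-E})+O(2^{-\Omega(E)})$ on $[0,1/2]$.

*The output.* The program returns $P(\ell(z))\cdot z\psi_J(z)$, evaluating $P$ by Horner's rule. At $z=0$ this is exactly $0$. On $[2^{-B}/D,1/(4k)]$, both $|\ell(z)-\ln z|$ and $|z\psi_J(z)-1|$ are at most $2^{O(B)-\Omega(E)}$. Taking $E$ to be a sufficiently large constant multiple of $d+B+m$ gives total error at most $2^{-m-1}$.

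The intermediate results of Horner's rule are at most $2^{O(d+B)}(2E+2)^d$ on $\Omega_{J+2}$. So a polynomial $K\ge J+2$ makes every intermediate polynomial $K$-bounded. ∎

### A.7 Tractable Composition

*Proof of Theorem 5.* By (F3) and Theorems 1–3, each exact operator takes time polynomial in $w$ and the lengths of its input networks. A fixed composition of polynomials is a polynomial, which proves (1). For (2), compress after each operator. Every stored result then has length $\operatorname{poly}(n,w,B)$.

For (3), induct over $Q$. The claim is that each intermediate function is bounded by $2^{\operatorname{poly}(S,B)}$ and can be approximated within $2^{-m}$ in time $\operatorname{poly}(S,w,B,m)$. The operators in the first row need only polynomially many additional bits of precision in their arguments. For mappings, use Theorem 4 and the growth bound in Definition 4. ∎

### A.8 Separations and Hardness

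*Proof of Theorem 7.* By [5, Theorem 1.2], for infinitely many $n$ there is a Boolean function $\phi$ of $n$ variables with a structured d-DNNF of size $O(n)$, such that every DNNF for $\neg\phi$ has size $n^{\Omega(\log n)}$. Smoothing along its vtree $T$ gives a polynomial-size $T$-circuit for the 0/1 function $\phi$. Put $f=1+\phi$. Since $f^j=1+(2^j-1)\phi$, we have $\operatorname{pw}(f)\le1+\operatorname{wd}(\phi)$.

Take any deterministic circuit for $f$, and delete its zero nodes and zero-weight edges. In each input table, keep only the entries with the least positive value. At each sum, keep only the weighted children that attain the least positive value of that sum. Read the result as a Boolean circuit. By induction, each node accepts exactly the assignments at which it originally took its least positive value. The root is thus a DNNF for $[f=1]=\neg\phi$, and the lower bound follows. ∎

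*Proof of Theorem 8.* Unless NP = RP, no polynomial-time algorithm decides satisfiability of a CNF $\Psi$ that is promised to have at most one model [16].

(1) Introduce a separate variable for each occurrence of a variable in $\Psi$. Let $\phi_1$ state that all clauses are satisfied, and let $\phi_2$ state that the copies of each variable agree. Each has a constant-width OBDD in its own variable order. So $p=\phi_1+\phi_2$ has a circuit $C$ with $O(n)$ nodes.

If $\Psi$ is unsatisfiable, then $C$ is deterministic, $\max p\le1$, and $p^{-1}=p$. Otherwise, $\phi_1$ and $\phi_2$ have a unique common model $\mathbf v^*$, and
$$p=\phi_1\cdot[\mathbf v\ne\mathbf v^*]+\phi_2\cdot[\mathbf v\ne\mathbf v^*]+2[\mathbf v=\mathbf v^*].$$
The three supports are disjoint, and each has a constant-width OBDD. So the promise holds in this case too. Now $\max p=2$ and $\sum p^{-1}=\sum p-3/2$. Since $\sum p$ is computable, either query decides satisfiability.

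(2) Let $\mathbf W$ encode a clause index. Let $f(\mathbf w,\mathbf z)=1$ if $\mathbf w$ indexes a clause falsified by $\mathbf z$, and $0$ otherwise. This is a sum of fully factorized functions with disjoint supports, so it has a small deterministic $T$-circuit. The function $\max_{\mathbf W}f=1-\Psi$ is 0/1-valued and has at most one zero in $\mathbf z$. Its power width is therefore at most two, and its sum decides satisfiability. ∎

*Proof of Theorem 9.* The function $f$ is a sum of two fully factorized functions, which gives the upper bound. Across any partition of the variables, its matrix has entries $1+uv$. By unique factorization, distinct rows have distinct $u$ and distinct columns have distinct $v$.

Every vtree has a node $t$ with $n/3\le|\mathbf V_t|\le2n/3$. At that node, $1/(1+uv)=u^{-1}/(u^{-1}+v)$ is a Cauchy matrix with rescaled rows. It has full rank, which is at least $2^{n/3}$.

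Now take a deterministic circuit for $f$. Each assignment has exactly one nonzero parse tree, and that tree contains a node $\alpha$ whose scope has size between $n/3$ and $2n/3$. The parse trees through $\alpha$ sum to $p_\alpha$ times a function of the remaining variables. The support of this product is a rectangle. By uniqueness of parse trees, $f$ equals the product on that rectangle, and so has rank at most one there.

However, every $2\times2$ minor of $f$ has the form $(u-u')(v-v')\ne0$. The rectangle thus has at most one row or at most one column, and contains at most $2^{2n/3}$ assignments. These rectangles cover all $2^n$ assignments, so there are at least $2^{n/3}$ nodes. ∎

## Appendix B. Case Studies

We prove Theorem 6. Part 1 follows by applying Theorem 5 to the formulas below. For part 2, observe that evidence and nonnegative fully factorized weights can be absorbed into the input tables of $C^*$. This only shrinks supports, so it preserves marginal determinism and marginal ambiguity. Proposition 1 then shows that every such weighted marginal onto a set on which $C^*$ is deterministic has power width at most $s$. The same holds for its reciprocal.

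### B.1 2AMC Queries

Boolean circuits are read numerically, with $\vee$ as addition and $\wedge$ as multiplication. This preserves supports, and a deterministic Boolean circuit computes its 0/1 indicator. Below, $\omega$ is a nonnegative fully factorized weight function on $\mathbf X$.

**Marginal MAP.** The query is $\max_{\mathbf X}p(\mathbf X,\mathbf e)$. Under $\mathbf X$-determinism of $C^*$, its argument has power width at most $s$.

**Probabilistic answer set programming (PASP).** Let $\phi(\mathbf X,\mathbf Y)$ be the program formula and $q$ the query literal. Put $\mu=\sum_{\mathbf Y}p$ and $\mu_q=\sum_{\mathbf Y}p\cdot[q]$.

- Under MaxEnt semantics, $p=\phi$ and the query is $\sum_{\mathbf X}\omega\,\mu_q\,\mu^{-1}$.
- Under Max-Credal semantics, $p$ may be any nonnegative function with support $\phi$, and the query is $\sum_{\mathbf X}\omega\,\mu_q^0$.

Under $\mathbf X$-determinism of $C^*$, both $\mu^{-1}$ and $\mu_q^{-1}$ have width at most $s$.

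**Same-decision probability.** Here $p=\phi$. The two coordinates of the inner count are $a=\sum_{\mathbf Y}\phi\,\omega_1$ and $b=\sum_{\mathbf Y}\phi\,\omega_2$, for nonnegative fully factorized $\omega_1,\omega_2$ on $\mathbf Y$. The query is $\sum_{\mathbf X}\omega\,\tau(a,b)$ for a threshold function $\tau$. The proof of Theorem 2 lists the values of $a$ and $b$ and computes their level-set indicators. For any polynomial-time $\tau$, we can then form
$$\tau(a,b)=\sum_{u,v}\tau(u,v)\,[a=u]\,[b=v].$$

Now let $C^*$ be a Boolean circuit satisfying the conditions of [1]. Then $a$ and $b$ have power width at most $s$. Call a node *mixed* if its scope meets both $\mathbf X$ and $\mathbf Y$. By $\mathbf X$-firstness, each mixed product has a child with scope inside $\mathbf X$, and that child is 0/1-valued by determinism. After $\mathbf Y$ is summed out, each mixed sum has at most one nonzero child. By induction, every value of $a$ or $b$ is $0$, $1$, or the weighted mass of a node with scope inside $\mathbf Y$. Hence $\nu(a),\nu(b)\le s+2$.

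### B.2 Causal Inference

Write $p(\mathbf Y\mid\mathbf X,\mathbf Z)=p\cdot p(\mathbf X,\mathbf Z)^{-1}$. The backdoor and frontdoor queries are, respectively,
$$\sum_{\mathbf Z}p(\mathbf Z)\,p(\mathbf Y\mid\mathbf X,\mathbf Z),\qquad
\sum_{\mathbf Z}p(\mathbf X,\mathbf Z)\,p(\mathbf X)^{-1}\Big(\sum_{\mathbf X}p(\mathbf X)\,p(\mathbf Y\mid\mathbf X,\mathbf Z)\Big).$$
If $p(\mathbf X,\mathbf Z)>0$, the conditional can instead be computed directly as a quotient. Under the conditions on $C^*$, the required reciprocals have width at most $s$, and the conditional has width at most $s^2$.

For part 3, the only mappings in the PASP and causal formulas are reciprocals and supports of the relevant marginals, and these mappings are analytic. By Proposition 1, those marginals satisfy $\operatorname{pw}_k\le s$. By (F3), their nonzero values lie in $[2^{-B},2^B]$ for a known $B$ polynomial in the input length. Apply Theorem 5(3).

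### B.3 Other Problems

**Most frugal explanation.** Write $\mathbf I$ for the set called $\mathbf I^-$ in [1]. Let $f=p(\mathbf H,\mathbf I,\mathbf e)$ and $A=[f=\max_{\mathbf H}f>0]$. The compositional query of [1] is $\max_{\mathbf H}\sum_{\mathbf I}A$.

Absorb the evidence into $C^*$ and let $D=C^*_{\mathbf H\cup\mathbf I}$. This circuit computes $f$ and is deterministic, $\mathbf H$-deterministic and $\mathbf I$-deterministic. Raising its parameters to the power $j$ gives a circuit for $f^j$ with the same supports. Proposition 1 therefore gives $\operatorname{pw}(f;\mathbf H)\le s$.

To bound the other parameter, modify $D$ as follows.

- Replace each table on an $\mathbf H$-variable by the indicator of its positive maximizers.
- Replace the other tables and the constants by their support indicators.
- At each sum whose scope misses $\mathbf I$, keep only the weighted children that attain the maximum of that sum.
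- Set all remaining positive weights to one.

By induction, each node $\alpha$ now computes $[p_\alpha=\max_{\mathbf H}p_\alpha>0]$. The induction uses decomposability at products, $\mathbf I$-determinism at sums whose scope meets $\mathbf I$, and determinism at the other sums. Supports have only shrunk, so we obtain an $\mathbf H$-deterministic circuit for $A$. Hence $\operatorname{pw}(\sum_{\mathbf I}A)\le s$.

**Reverse MAP.** The query is $\max_{\mathbf X}p(\mathbf e_1,\mathbf X,\mathbf e_2)\,p(\mathbf X,\mathbf e_2)^{-1}$. Under $\mathbf X$-determinism of $C^*$, both factors have power width at most $s$, so their product has power width at most $s^2$. This completes the proof of Theorem 6. ∎
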